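\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\begin{document}
\title{Sharp convergence thresholds for secant-type methods for\\ mixed generalized equations with a nondifferentiable term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secant-type methods for the inclusion $f(x)+g(x)+F(x)\ni0$ use a divided difference of $g$ because $g$ may fail to be differentiable. We determine how much nondifferentiability at the solution they tolerate. Let $q$ be the product of a bound on the divided differences and the strong regularity constant of the rest of the problem. Estimating one step at a time proves convergence for $q<1/3$. We show that the constrained Broyden secant-type method of da Silva Junior, Ferreira and Silva, with vanishing projection errors, converges locally for $q<1/\sqrt5$, with R-linear factor at most $2q/\sqrt{1-q^2}$. For the Newton--secant method in Banach spaces we obtain the threshold $\sqrt2-1$ and the factor $2q/(1-q^2)$. For scalar equations the threshold is $(3+2\sqrt5)/11$. Explicit examples show that the three thresholds and the two factors are best possible.
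\end{abstract}

\noindent{\bf Keywords:} Constrained generalized equations, secant method, Broyden update, divided differences, nondifferentiable operators, strong metric regularity, worst-case rate.

\medskip
\noindent{\bf AMS subject classification:} 65K15, 65J15, 49M15, 49J53.

\section{Introduction}

Nonlinear systems, complementarity problems and variational inequalities can all be written as generalized equations, and Robinson's strong regularity \cite{Robinson} gives them a common local theory of Newton-type methods; see \cite{DRbook}. This paper concerns the constrained mixed problem
\begin{equation}\label{eq:GE}
\mbox{find}\quad x\in C\quad\mbox{such that}\quad f(x)+g(x)+F(x)\ni0 .
\end{equation}
Here $\Omega\subseteq\R^n$ is open, $C\subseteq\Omega$ is closed and convex, $f:\Omega\to\R^n$ is smooth, $g:\Omega\to\R^n$ is only Lipschitz continuous, and $F:\R^n\rightrightarrows\R^n$ is set-valued.

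The simplest treatment of $g$ is to freeze it at the current point and linearize $f$ alone. For equations, this method goes back to Zin\v{c}enko \cite{Zincenko}; see also \cite{ZN}. It converges linearly. To accelerate it, C\u{a}tina\c{s} \cite{Catinas} added a divided difference of $g$. Geoffroy and Pi\'etrus \cite{GP} extended the resulting Newton--secant method to generalized equations in Banach spaces:
\begin{equation}\label{eq:NS}
f(x_k)+g(x_k)+\big(f'(x_k)+[x_{k-1},x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1})\ni0 .
\end{equation}
Recently, da Silva Junior, Ferreira and Silva \cite{SFS} replaced $f'(x_k)$ by Broyden matrices, as in \cite{ABDL}, and enforced the constraint by the feasible inexact projections of \cite{OFS}. They established local linear convergence.

The analyses in \cite{GP,SFS} assume bounded second order divided differences of $g$. It is known that such conditions force $g$ to be differentiable (see Remark~\ref{rem:second}). Hern\'andez and Rubio \cite{HR02,HR04} reached nondifferentiable equations by allowing the first order divided differences a small oscillation that does not vanish near the solution. Superlinear convergence at a kink is known under further assumptions, for instance for scalar semismooth equations and certain composite systems \cite{PQS}, and for methods that solve piecewise linear models \cite{GSLRH}. We ask the following question.
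\begin{quote}
\emph{If $g$ is nondifferentiable at the solution, exactly how large may it be before these secant-type methods stop converging, and how fast are they below that size?}
\end{quote}

We measure the size by $q=\kappa\ell$. The number $\ell$ bounds the divided differences of $g$, and $\kappa$ is the strong regularity constant of the linearization of $f+F$. Comparing each error with the previous one gives the factor $2q/(1-q)$ and hence the condition $q<1/3$. The same condition appears for the generalized Newton method on piecewise linear equations \cite{BFP,GBRS}. To our knowledge, no better condition in terms of $q$ is available for secant-type methods. Comparing consecutive errors cannot give one, because a single step can attain that factor (Remark~\ref{rem:onestep}). However, such steps cannot be repeated indefinitely, since two consecutive secant models agree with $g$ at a common point. Using this fact we obtain the following answer.
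\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Setting & Threshold for $q$ & Worst R-factor & Theorems\\
\hline
Method of \cite{SFS}, Euclidean $\R^n$, $n\ge2$ & $1/\sqrt5\approx0.447$ & $2q/\sqrt{1-q^2}$ & \ref{th:main}, \ref{th:plane}\\
Method \eqref{eq:NS}, Banach spaces & $\sqrt2-1\approx0.414$ & $2q/(1-q^2)$ & \ref{th:banach}, \ref{th:max}\\
Secant method, scalar equations & $\frac{3+2\sqrt5}{11}\approx0.679$ & --- & \ref{th:scalar}\\
\hline
\end{tabular}
\end{center}
Every number in the table is sharp. In the first row the projection tolerances tend to zero, and the initial matrix needs only to satisfy $\kappa\|B_0-f'(x_*)\|<1-q$, which is also sharp. The extremal examples for this row are unconstrained equations with exact $B_0$. Thus the set-valued term, the constraint and the Broyden update cost nothing in the worst-case rate. We assume strong metric regularity throughout, whereas the existence part of the theorem in \cite{SFS} assumes metric regularity only.

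The convergence proofs use Lyapunov functions. The Euclidean one was found by the frequency-domain approach that Lessard, Recht and Packard \cite{LRP} apply to first-order methods, although its verification is elementary. Planar rotations serve as counterexamples for the heavy-ball method in \cite{GTD}, and cycles of period four of the scalar secant method are studied in \cite{BF,GJ}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:method} recalls the method and proves the convergence theorems. Section~\ref{sec:sharp} constructs the extremal examples and treats the scalar case, and Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The Frobenius norm is $\|\cdot\|_F$, and $\B_a[x]$ is the closed ball with center $x$ and radius $a$. The \emph{R-factor} of a sequence $x_k\to x_*$ is $\limsup_k\|x_k-x_*\|^{1/k}$. The two definitions below apply equally to maps between Banach spaces.

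\subsection{Divided differences}

\begin{definition}
A \emph{divided difference} of $g$ assigns to each pair $x,y\in\Omega$ a bounded linear operator $[x,y;g]$ such that $[x,y;g](y-x)=g(y)-g(x)$.
\end{definition}

In dimension greater than one there are many such assignments, and our convergence theorems apply to all of them. A standard one is the \emph{mean value divided difference}
\begin{equation}\label{eq:mean}
[x,y;g]=\int_0^1g'\big(x+t(y-x)\big)\,dt .
\end{equation}
If $\|[x,y;g]\|\le\ell$ for all $x,y$, then $g$ is $\ell$-Lipschitz. Conversely, by the Hahn--Banach theorem, every $\ell$-Lipschitz map has a divided difference of rank at most one and norm at most $\ell$.

\begin{remark}\label{rem:second}
A bound $M$ on the second order divided differences gives $\|[y,z;g]-[x,y;g]\|\le M\|z-x\|$ for distinct $x,y,z$. Applying it twice yields $\|[u,v;g]-[x,y;g]\|\le M(\|u-x\|+\|v-y\|)$ for distinct $x,y,u,v$. Hence $[x,y;g]$ has a limit as $x\neq y$ approach any given point of $\Omega$, and $g$ is strictly differentiable there.
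\end{remark}

\subsection{Set-valued mappings}

\begin{definition}
A set-valued mapping $G$ with $0\in G(x_*)$ is \emph{strongly metrically regular} at $x_*$ for $0$, with constants $\kappa,a,b>0$, if $v\mapsto G^{-1}(v)\cap\B_a[x_*]$ is single-valued and $\kappa$-Lipschitz on $\B_b[0]$.
\end{definition}

For variational inequalities over polyhedral sets, this property is equivalent to metric regularity \cite{DR96}.

\section{The Broyden secant-type method with a nondifferentiable term}\label{sec:method}

Following \cite{OFS}, for $x\in C$, $y\in\R^n$ and $\theta\ge0$ we write
\[
P_C(y,x,\theta):=\{w\in C:\ \langle y-w,z-w\rangle\le\theta\|y-x\|^2\ \text{ for all }z\in C\}.
\]
This set contains the exact projection of $y$. In \cite{SFS} an element is computed by conditional gradient steps; any element will do here. We recall the method of \cite{SFS}, adding a rule for selecting the solution of the subproblem.

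\begin{algorithm}\label{alg}
{\bf (Broyden secant-type method)}
\begin{description}
\item[Step 0] Take $x_{-1},x_0\in C$, a matrix $B_0$ and tolerances $\theta_k\ge0$. Put $k=0$.
\item[Step 1] Let $y_k$ be the solution nearest to $x_k$ of
\begin{equation}\label{eq:sub}
f(x_k)+g(x_k)+\big(B_k+[x_{k-1},x_k;g]\big)(y-x_k)+F(y)\ni0,
\end{equation}
and let $s_k:=y_k-x_k$. If $s_k=0$, stop. Otherwise put
\[
B_{k+1}:=B_k+\frac{\big(f(y_k)-f(x_k)-B_ks_k\big)s_k^\top}{\|s_k\|^2}.
\]
\item[Step 2] Choose $x_{k+1}\in P_C(y_k,x_k,\theta_k)$, with $x_{k+1}=y_k$ whenever $y_k\in C$.
\item[Step 3] Increase $k$ by one and go to Step 1.
\end{description}
\end{algorithm}

\subsection{Convergence analysis}

Let $x_*$ solve \eqref{eq:GE}. We use the following assumptions.
\begin{itemize}
\item[{\bf(A0)}] The derivative $f'$ is $L$-Lipschitz near $x_*$.
\item[{\bf(A1)}] There is $\ell>0$ such that $\|[x,y;g]\|\le\ell$ for all $x,y$ near $x_*$.
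\item[{\bf(A2)}] The mapping $G(x):=f(x_*)+g(x_*)+f'(x_*)(x-x_*)+F(x)$ is strongly metrically regular at $x_*$ for $0$, with constants $\kappa,a,b$.
\end{itemize}
We set $q:=\kappa\ell$ and $S(v):=G^{-1}(v)\cap\B_a[x_*]$.

\begin{remark}
Let $A$ be a linear map. The iterates do not change if $A$ is added to $f$ and $B_0$ and subtracted from $g$ and its divided differences. So $\ell$ need only bound the distance of the divided differences from one fixed operator. In the situation of Remark~\ref{rem:second}, the choice $A=g'(x_*)$ makes $\ell$ arbitrarily small.
\end{remark}

\begin{remark}\label{rem:onestep}
Let $n=1$, $C=\R$, $F\equiv\{0\}$, $f(x)=x$, $B_0=1$ and $g(x)=q(h-|x-h|)$, where $h>0$ and $0<q<1$. Then $x_*=0$, and from $x_{-1}>x_0=h$ the method moves to $x_1=-2qh/(1-q)$. Hence the error can increase as soon as $q>1/3$.
\end{remark}

In the rest of this section we translate the problem so that $x_*=0$. We abbreviate
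\begin{gather*}
D_k:=[x_{k-1},x_k;g],\qquad E_k:=B_k-f'(0),\qquad t_k:=g(x_k)-g(0),\\
p_k:=f(x_k)-f(0)-f'(0)x_k+E_ks_k,\qquad w_k:=t_k+D_ks_k+p_k .
\end{gather*}
Since $D_{k+1}(x_{k+1}-x_k)=t_{k+1}-t_k$, two consecutive steps can both be compared with $t_k$:
\begin{equation}\label{eq:shared}
w_k-t_k=D_k(y_k-x_k)+p_k,\qquad w_{k+1}-t_k=D_{k+1}(y_{k+1}-x_k)+p_{k+1}.
\end{equation}
We begin with the solvability of the subproblems. The proof is standard and holds in Banach spaces.

\begin{lemma}\label{le:sub}
Assume {\bf(A0)}--{\bf(A2)}, and let $\delta'>0$ satisfy $\chi:=\kappa\delta'+q<1$. There is $\beta>0$ such that, if $x_{k-1},x_k\in\B_\beta[0]$ and $\|E_k\|\le\delta'$, then \eqref{eq:sub} has a unique solution $y_k$ nearest to $x_k$. It lies in a ball about $0$ on which {\bf(A0)} holds, and
\begin{equation}\label{eq:solve}
\|w_k\|\le b,\qquad y_k=S(-w_k),\qquad \|s_k\|\le\frac{2\|x_k\|}{1-\chi}.
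\end{equation}
Moreover, $s_k=0$ if and only if $x_k=0$.
\end{lemma}

\begin{proof}
Take $0<\alpha\le\min\{a,\kappa b\}$ such that {\bf(A0)} and {\bf(A1)} hold on $\B_\alpha[0]$. Take $0<\beta\le(1-\chi)\alpha/3$ with $q':=q+\kappa L\beta/2<1$. Inclusion \eqref{eq:sub} reads $-w(y)\in G(y)$, where
\[
w(y):=t_k+f(x_k)-f(0)-f'(0)x_k+(D_k+E_k)(y-x_k),\qquad \kappa\|w(y)\|\le q'\|x_k\|+\chi\|y-x_k\|.
\]
For $y\in\B_\alpha[0]$ the last bound is at most $2\beta+\chi\alpha\le\alpha$. Thus $y\mapsto S(-w(y))$ is a $\chi$-contraction of $\B_\alpha[0]$ into itself, and its fixed point $y_k$ is the only solution in this ball. It satisfies $\|y_k\|\le q'\|x_k\|+\chi\|s_k\|$, which gives the bound on $\|s_k\|$ and the last assertion. Finally, $\|s_k\|\le2\alpha/3\le\alpha-\|x_k\|$, so every other solution is farther from $x_k$.
\end{proof}

The next inequality is the source of the constant $1/\sqrt5$. Its first step is the variance identity used in the classical proofs of Kirszbraun's extension theorem.

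\begin{lemma}\label{le:key}
Let $0<r\le1$, $q=\sqrt{r/(4+r)}$ and $e\ge0$. Suppose that $x,y,y',t,w,w'\in\R^n$ satisfy
\begin{gather*}
\|y\|\le\|w\|,\qquad\|y'\|\le\|w'\|,\qquad\|y'-y\|\le\|w'-w\|,\\
\|t\|\le q\|x\|,\qquad\|w-t\|\le q\|y-x\|+e,\qquad\|w'-t\|\le q\|y'-x\|+e .
\end{gather*}
Then, with $\mathcal E:=8e(\|y-x\|+\|y'-x\|+e)$,
\[
(1+r)\|y\|^2+\|y'-y\|^2\le r\big((1+r)\|x\|^2+\|y-x\|^2\big)+\mathcal E .
\]
\end{lemma}

\begin{proof}
For points $z_i$ and weights $m_i>0$ with sum $m$,
\[
m\sum_im_i\|z_i-t\|^2=\sum_{i<j}m_im_j\|z_i-z_j\|^2+\Big\|\sum_im_i(z_i-t)\Big\|^2 .
\]
Apply this to the points $0,w,w'$ with the weights $1+r,2,1$. Since $(4+r)q^2=r$, $q\le1/2$ and $4+r\le5$, the hypotheses give
\begin{align*}
2(1+r)\|y\|^2+(1+r)\|y'\|^2+2\|y'-y\|^2
&\le(4+r)\big((1+r)\|t\|^2+2\|w-t\|^2+\|w'-t\|^2\big)\\
&\le r(1+r)\|x\|^2+2r\|y-x\|^2+r\|y'-x\|^2+2\mathcal E .
\end{align*}
Now insert
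\[
r\|y'-x\|^2=(1+r)\|y'\|^2+r(1+r)\|x\|^2-\|y'+rx\|^2 .
\]
The terms $(1+r)\|y'\|^2$ cancel. Dropping $-\|y'+rx\|^2$ and dividing by two gives the claim.
\end{proof}

We can now prove the main convergence theorem.

\begin{theorem}\label{th:main}
Assume {\bf(A0)}--{\bf(A2)} with $q<1/\sqrt5$, so that $\rho:=2q/\sqrt{1-q^2}<1$. Suppose that $\delta:=\|B_0-f'(x_*)\|$ and $\bar\theta:=\limsup_k\theta_k$ satisfy
\[
\kappa\delta+q<1,\qquad\rho^2+15\bar\theta<1 .
\]
Then there is $\tau>0$ such that, for all $x_{-1},x_0\in\B_\tau[x_*]\cap C$ and all choices in Step 2, Algorithm~\ref{alg} is well defined, and it either stops at $x_*$ or generates a sequence with
\[
\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\sqrt{\rho^2+15\bar\theta}.
\]
In particular, the R-factor is at most $2q/\sqrt{1-q^2}$ if $\theta_k\to0$.
\end{theorem}

\begin{proof}
Put $r:=\rho^2$, so that $q^2=r/(4+r)$. Fix $\delta'>\delta$ with $\kappa\delta'+q<1$, and take $\beta$ from Lemma~\ref{le:sub}. Let $\nu_k:=y_k-x_{k+1}$. By Step 2,
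\begin{equation}\label{eq:vi}
\langle\nu_k,z-x_{k+1}\rangle\le\theta_k\|s_k\|^2\qquad\text{for all }z\in C .
\end{equation}
Expand $\|\nu_k+x_{k+1}\|^2$ and $\|\nu_k+x_{k+1}-x_k\|^2$, and use \eqref{eq:vi} with $z=0$ and $z=x_k$. This gives
\begin{equation}\label{eq:proj}
\|x_{k+1}\|^2\le\|y_k\|^2-\|\nu_k\|^2+2\theta_k\|s_k\|^2,\qquad\|\nu_k\|^2\le(1+2\theta_k)\|s_k\|^2 .
\end{equation}
The sequence $(\theta_k)$ is bounded. So there is $c_0\ge1$ such that, whenever Lemma~\ref{le:sub} applies,
\begin{equation}\label{eq:crude}
\max\{\|s_k\|,\|y_k\|,\|x_{k+1}\|\}\le c_0\|x_k\| .
\end{equation}
Decrease $\beta$ so that $\delta+Lc_0\beta\le\delta'$. Call $K\ge0$ \emph{admissible} if $x_0,\dots,x_K$ have been generated and $\sum_{k=-1}^K\|x_k\|\le\beta$. We first derive estimates up to an admissible $K$. The constants $c_1,c_2,\dots$ do not depend on $K$, on the starting points or on the choices in Step 2.

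\smallskip
\emph{The Broyden errors.} If $x_K=0$, the algorithm stops at $x_*$, so assume $x_K\ne0$. With $u_k:=s_k/\|s_k\|$, the update reads
\[
E_{k+1}=E_k(I-u_ku_k^\top)+h_ku_k^\top,\qquad h_k:=\frac{f(y_k)-f(x_k)-f'(0)s_k}{\|s_k\|},
\]
and $\|h_k\|\le Lc_0\|x_k\|$ by {\bf(A0)} and \eqref{eq:crude}. By induction, $\|E_k\|\le\delta+Lc_0\beta\le\delta'$ and Lemma~\ref{le:sub} applies for all $k\le K$. As in \cite{BDM}, the identity
\[
\|E_{k+1}\|_F^2=\|E_k\|_F^2-\|E_ku_k\|^2+\|h_k\|^2
\]
gives $\sum_{k=0}^K\|E_ku_k\|^2\le n\delta^2+(Lc_0\beta)^2$. Therefore $\epsilon_k:=L\|x_k\|/2+c_0\|E_ku_k\|$ satisfies
\begin{equation}\label{eq:eps}
\|p_k\|\le\epsilon_k\|x_k\|\quad(0\le k\le K),\qquad\sum_{k=0}^K\epsilon_k^2\le c_1 .
\end{equation}

\smallskip
\emph{The Lyapunov function.} Fix $\gamma\in(0,1)$ with $\gamma^2>r+15\bar\theta$. Fix $k_0$ such that $r+15\theta_k\le\gamma^2$ for $k\ge k_0$. Define
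\[
V_k:=(1+r)\|x_k\|^2+\|s_k\|^2-\tfrac12\|\nu_k\|^2 .
\]
For $k_0\le k\le K$ we have $\theta_k\le1/10$, so \eqref{eq:proj} yields
\begin{equation}\label{eq:Vlow}
V_k\ge\|x_k\|^2+\tfrac25\|s_k\|^2 .
\end{equation}
Let $k_0\le k<K$. We apply Lemma~\ref{le:key} with
\[
(x,y,y')=(x_k,y_k,y_{k+1}),\qquad(t,w,w')=\kappa\,(t_k,w_k,w_{k+1}),\qquad e=\kappa(\|p_k\|+\|p_{k+1}\|).
\]
Its first three hypotheses follow from \eqref{eq:solve}, because $S$ is $\kappa$-Lipschitz and $S(0)=0$. The other three follow from {\bf(A1)} and \eqref{eq:shared}. Bounding $\mathcal E$ by \eqref{eq:crude} and \eqref{eq:eps}, we get
\begin{equation}\label{eq:W}
(1+r)\|y_k\|^2+\|y_{k+1}-y_k\|^2\le rV_k+\tfrac r2\|\nu_k\|^2+c_2(\epsilon_k+\epsilon_{k+1})\|x_k\|^2 .
\end{equation}
Next, $s_{k+1}=(y_{k+1}-y_k)+\nu_k$ and $y_{k+1}-y_k=\nu_{k+1}+(x_{k+2}-x_{k+1})-\nu_k$. Hence \eqref{eq:vi} with $z=x_{k+2}$ gives
\begin{align*}
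\|s_{k+1}\|^2&=\|y_{k+1}-y_k\|^2+2\langle\nu_k,\nu_{k+1}\rangle+2\langle\nu_k,x_{k+2}-x_{k+1}\rangle-\|\nu_k\|^2\\
&\le\|y_{k+1}-y_k\|^2+\|\nu_k\|^2+\tfrac12\|\nu_{k+1}\|^2+2\theta_k\|s_k\|^2 .
\end{align*}
Add $1+r$ times the first inequality of \eqref{eq:proj}, and then use \eqref{eq:W} and \eqref{eq:Vlow}:
\begin{align}
V_{k+1}&\le(1+r)\|y_k\|^2+\|y_{k+1}-y_k\|^2-r\|\nu_k\|^2+6\theta_k\|s_k\|^2\notag\\
&\le\big(r+15\theta_k+c_2(\epsilon_k+\epsilon_{k+1})\big)V_k
\le\gamma^2\exp\big(c_2\gamma^{-2}(\epsilon_k+\epsilon_{k+1})\big)V_k .\label{eq:decay}
\end{align}

\smallskip
\emph{Conclusion.} By \eqref{eq:eps}, $\sum_{j=0}^k\epsilon_j\le\sqrt{c_1(k+1)}$ for $k\le K$. Iterate \eqref{eq:decay}, starting from $V_{k_0}\le(2+c_0^2)\|x_{k_0}\|^2$, and use \eqref{eq:crude} for the indices $k\le k_0$ and $k=K+1$. We obtain
\begin{equation}\label{eq:final}
\|x_k\|\le c_3\,\gamma^k\exp\big(c_3\sqrt k\big)\,\|x_0\|,\qquad0\le k\le K+1 .
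\end{equation}
Thus $\sum_{k=0}^{K+1}\|x_k\|\le c_4\|x_0\|$. Take $\tau:=\beta/(2+c_4)$. Then $0$ is admissible, and $K+1$ is admissible whenever $K$ is admissible and $x_K\ne0$. So the algorithm is well defined. If it does not stop, every $K$ is admissible. Admissibility does not involve $\gamma$, so \eqref{eq:final} then holds for all $k$ and every $\gamma\in(\sqrt{r+15\bar\theta},1)$, with $c_3$ depending on $\gamma$. This gives the stated bound.
\end{proof}

\begin{remark}
The condition $\kappa\delta+q<1$ cannot be relaxed. For $f(x)=x$, $g(x)=-qx$, $[x,y;g]=-qI$, $F\equiv\{0\}$ and $B_0=qI$, we have $\kappa\delta+q=1$, and the first subproblem has no solution when $x_0\neq0$. The constant $15$ has not been optimized.
\end{remark}

\subsection{The Newton--secant method in Banach spaces}

Lemma~\ref{le:key} needs an inner product. Without one, \eqref{eq:shared} still improves on $1/3$.

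\begin{theorem}\label{th:banach}
Let $f$, $g$ and $F$ act between real Banach spaces, and let $x_*$ solve $f(x)+g(x)+F(x)\ni0$. Assume {\bf(A0)}--{\bf(A2)} with $q<\sqrt2-1$. Then, for all $x_{-1},x_0$ sufficiently close to $x_*$, iteration \eqref{eq:NS}, with $x_{k+1}$ the solution nearest to $x_k$, is well defined and converges to $x_*$ with R-factor at most $2q/(1-q^2)$.
\end{theorem}

\begin{proof}
We keep the notation above, now with $B_k=f'(x_k)$ and $x_{k+1}=y_k$. Put $U_k:=\|x_k\|+\|s_k\|$. Since $2q/(1-q^2)<1$, for small $\epsilon>0$ we have $q+\epsilon<1$ and
\[
\gamma:=\frac{2(q+\epsilon)}{1-q^2-2\epsilon}\in(0,1).
\]
Take $\beta$ from Lemma~\ref{le:sub} with $\delta'=\epsilon/\kappa$, and decrease it so that $\kappa L\beta\le\epsilon$. If $x_{k-1},x_k\in\B_\beta[0]$, then $x_{k+1}$ exists, $\kappa\|p_k\|\le\epsilon U_k$, and
\begin{equation}\label{eq:b1}
\|x_{k+1}\|\le\kappa\|w_k\|\le(q+\epsilon)U_k .
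\end{equation}
If also $U_k\le\beta$, then $x_{k+1}\in\B_\beta[0]$, so the same statements hold at the index $k+1$. By \eqref{eq:shared},
\begin{align*}
\|s_{k+1}\|\le\kappa\|w_{k+1}-w_k\|&\le q\|x_{k+2}-x_k\|+\epsilon U_{k+1}+q\|s_k\|+\epsilon U_k\\
&\le q\|x_{k+2}\|+\epsilon U_{k+1}+(q+\epsilon)U_k\le(q^2+2\epsilon)U_{k+1}+(q+\epsilon)U_k .
\end{align*}
Adding \eqref{eq:b1} gives $U_{k+1}\le\gamma U_k$. By \eqref{eq:solve}, $U_0\le\beta$ for starting points close to $0$. Induction shows that the sequence is well defined and $U_k\to0$. For any smaller $\epsilon$, the argument applies to a tail of the sequence, which gives the R-factor.
\end{proof}

\section{Sharpness of the thresholds}\label{sec:sharp}

In Sections~\ref{sec:plane} and~\ref{sec:max} we take $f(x)=x$, $B_0=I$, $F\equiv\{0\}$, $C=\R^n$ and $g(0)=0$. Then $x_*=0$, $\kappa=1$, and $B_k=I$ for all $k$. Both Algorithm~\ref{alg} and \eqref{eq:NS} reduce to
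\begin{equation}\label{eq:model}
x_{k+1}+g(x_k)+[x_{k-1},x_k;g](x_{k+1}-x_k)=0,
\end{equation}
which determines $x_{k+1}$ uniquely when $q=\ell<1$.

\subsection{The Euclidean plane}\label{sec:plane}

We identify $\R^2$ with $\mathbb C$. Part (a) below attains the bound of Theorem~\ref{th:main}. Part (b) shows that the bound does not improve for the standard divided difference \eqref{eq:mean}.

\begin{theorem}\label{th:plane}
Let $0<q<1$ and $\rho_q:=2q/\sqrt{1-q^2}$.
\begin{itemize}
\item[(a)] There are $g:\R^2\to\R^2$ and a divided difference of norm $q$ such that $x_k=(i\rho_q)^kx_0$ satisfies \eqref{eq:model} for every $x_0\ne0$. For $q=1/\sqrt5$, these are cycles of period four arbitrarily close to the solution.
\item[(b)] Let $0<\rho<\rho_q$ and $\rho\ne1$. There is a $q$-Lipschitz map $g:\R^2\to\R^2$, of class $C^\infty$ off the origin, such that $x_k=(i\rho)^k$, $k\in\mathbb Z$, satisfies \eqref{eq:model} with the divided difference \eqref{eq:mean}. Hence, for $q>1/\sqrt5$, the iterates can tend to infinity from starting points arbitrarily close to the solution.
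\end{itemize}
\end{theorem}

\begin{proof}
For $\rho>0$, the reflection in the line through $1$ and $i\rho$ is
\begin{equation}\label{eq:refl}
R(y)=1+\frac{1-i\rho}{1+i\rho}(\bar y-1),\qquad\text{so that}\qquad R(-\rho^2)=1-(1-i\rho)^2=\rho^2+2i\rho .
\end{equation}

(a) Let $\rho=\rho_q$ and $c:=\rho/(\rho+2i)$, so that $|c|=q$. Put $g(x):=cx$. For $x\ne y$, let $[x,y;g]$ be $c$ times the linear reflection that fixes $y-x$, and let $[x,x;g]:=cI$. Relation \eqref{eq:model} is invariant under multiplication of the three points by a nonzero complex number. So it suffices to check it for the triple $1,\,i\rho,\,-\rho^2$. There it reads $-\rho^2+cR(-\rho^2)=0$, which holds by \eqref{eq:refl}.

(b) We produce the reflection by a thin fold along each segment of the orbit. Let $z:=i\rho$, let $N$ be a unit normal to the segment $[1,z]$, and let $(s,\nu)$ be orthonormal coordinates along the segment and along $N$, with $\nu=0$ on the segment. Fix $\lambda\in(0,2)$ and $\epsilon>0$. Choose a smooth function $\varphi(s)\in[0,1]$ with compact support in the open segment and mean value $\lambda/2$ on it. Choose a smooth, compactly supported $\psi$ with $\psi(0)=0$, $\psi'(0)=1$ and $-\epsilon\le\psi'\le1$. For $h>0$ define
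\[
\Theta_0(x):=x-2h\,\varphi(s)\psi(\nu/h)N,\qquad\text{so that}\qquad
\Theta_0'=\begin{pmatrix}1&0\\-2h\varphi'(s)\psi(\nu/h)&1-2\varphi(s)\psi'(\nu/h)\end{pmatrix}.
\]
The diagonal entries lie in $[-1,1+2\epsilon]$, so $\|\Theta_0'\|\le1+3\epsilon$ for small $h$.

For small $h$, the compact support $Q$ of $\Theta_0-\mathrm{id}$ lies in the open first quadrant, and $\operatorname{Re}x+\rho^{-1}\operatorname{Im}x$ lies strictly between $\rho^2$ and $\rho^{-2}$ on $Q$. Since $z^4=\rho^4\ne1$, the sets $z^jQ$, $j\in\mathbb Z$, are pairwise disjoint and locally finite off the origin. The segment $[z^j,z^{j+1}]$ meets only $z^jQ$. Put $\Theta(x):=z^j\Theta_0(z^{-j}x)$ on $z^jQ$, and $\Theta(x):=x$ elsewhere. Then $\Theta$ is smooth off the origin, is $(1+3\epsilon)$-Lipschitz, and satisfies $\Theta(zx)=z\Theta(x)$.

On $[1,z]$ we have $\Theta=\mathrm{id}$, and the mean of $\Theta'$ is $I-\lambda NN^\top$. Hence
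\[
\Theta(z)+[1,z;\Theta](y-z)=y+\tfrac\lambda2\big(R(y)-y\big).
\]
By \eqref{eq:refl}, the value at $y=z^2=-\rho^2$ is $\rho\big((\lambda-1)\rho+i\lambda\big)$. So $g:=c\,\Theta$ with $c:=\rho/((\lambda-1)\rho+i\lambda)$ satisfies \eqref{eq:model} for the triple $1,z,z^2$, and by symmetry for the whole orbit. As $\lambda\to2$ and $\epsilon\to0$, its Lipschitz bound $(1+3\epsilon)|c|$ tends to $\rho/\sqrt{\rho^2+4}<q$.
\end{proof}

Appending zero components to $g$ gives examples in every dimension $n\ge2$. For small $q$, the factor $2q$ is nearly attained even by a map with eight linear pieces.

\begin{proposition}\label{pr:pl}
For $0<\rho<1/4$ there is a positively homogeneous, piecewise linear $g:\R^2\to\R^2$, with Lipschitz constant at most $\frac\rho2(1+\sqrt\rho)(1+2\sqrt\rho)$, such that $x_k=(i\rho)^k$ satisfies \eqref{eq:model} with the divided difference \eqref{eq:mean}.
\end{proposition}

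\begin{proof}
Let $\eta:=\sqrt\rho$. On the first quadrant put $\Theta(u,v):=(u,|v-\eta u|-\eta u)$. This is the identity on both half-axes, so it extends continuously by $\Theta(ix)=i\Theta(x)$. The extension is $(1+2\eta)$-Lipschitz. The inequality $v<\eta u$ holds on the fraction $\lambda/2$ of the segment $[1,i\rho]$, where $\lambda:=2\eta/(\eta+\rho)=2/(1+\eta)$. So the mean of $\Theta'$ on this segment has rows $(1,0)$ and $(-\lambda\rho,1-\lambda)$. The corresponding affine model of $\Theta$ takes the value $-\rho^2+i\lambda\rho(1+\rho^2)$ at $-\rho^2$. Take $g:=c\,\Theta$ with $c:=\rho/(-\rho+i\lambda(1+\rho^2))$, and note that $|c|\le\rho/\lambda$.
\end{proof}

\subsection{The maximum norm}\label{sec:max}

\begin{theorem}\label{th:max}
Equip $\R^8$ with the maximum norm.
\begin{itemize}
\item[(a)] For $0<q\le\sqrt2-1$, there are $g:\R^8\to\R^8$, a divided difference of norm at most $q$, and a solution $(x_k)_{k\in\mathbb Z}$ of \eqref{eq:model} with $\|x_k\|=\big(2q/(1-q^2)\big)^k$.
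\item[(b)] For $\sqrt2-1<q<1$, there are $g$ and a divided difference of norm at most $q$ such that \eqref{eq:model} has cycles of period eight arbitrarily close to the solution.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put
\[
\rho:=\frac{2q}{1-q^2}\le1,\qquad d:=\frac{1+q^2}{1-q^2},\qquad\sigma:=\frac{1-q}{1+q},\qquad\omega:=\rho(1+\sigma)-1 .
\]
Direct computation gives
\begin{equation}\label{eq:ids}
\rho+\sigma=1+\rho q=d,\qquad q(1+d)=\rho,\qquad\sigma(d+\rho)=1,\qquad-\sigma\le\omega\le q\le\sigma<1 .
\end{equation}
For the inequalities, note that $\omega\ge q(1+\sigma)-1=-\sigma$, and that $\omega\le q$ and $q\le\sigma$ are each equivalent to $1-2q-q^2\ge0$.

Define four sequences on $\mathbb Z$, each changing sign when its index is shifted by four, by
\[
\begin{array}{c|cccc}
j&1&2&3&4\\\hline
\xi_j&-1&-\sigma&1&-q\\
\zeta_j&\omega&1&\sigma&1\\
\xi'_j&-(1+q^2)/2&-q^2&1&1\\
\zeta'_j&1&1&1&0
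\end{array}
\]
and set
\[
x_k:=\rho^k(\xi_{k+1},\dots,\xi_{k+4},\xi'_{k+1},\dots,\xi'_{k+4}),\qquad
T_k:=q\rho^k(\zeta_{k+1},\dots,\zeta_{k+4},\zeta'_{k+1},\dots,\zeta'_{k+4}).
\]
Then $\|x_k\|=\rho^k$ and $\|T_k\|=q\rho^k$. We shall take $g(x_k)=-T_k$.

\smallskip
\emph{The divided differences.} We need matrices $M_k$ with
\begin{equation}\label{eq:Mk}
\|M_k\|\le q,\qquad M_k(x_k-x_{k-1})=T_k-T_{k-1},\qquad M_k(x_{k+1}-x_k)=x_{k+1}-T_k .
\end{equation}
Evaluate the coordinate functionals on the two vectors $(x_k-x_{k-1})/\rho^{k-1}$ and $(x_{k+1}-x_k)/\rho^k$. Up to sign, the first four give all the pairs $(\rho\xi_j-\xi_{j-1},\,\rho\xi_{j+1}-\xi_j)$. For $j=2$ and $j=3$ these are $(1-\rho\sigma,d)$ and $(d,-d)$. By taking convex combinations, we see that every pair
\begin{equation}\label{eq:pairs}
\pm(u,d),\qquad-d\le u\le1-\rho\sigma,
\end{equation}
is produced by a functional of norm at most one. The rows of $M_k/q$ must produce the pairs $(\rho\zeta_j-\zeta_{j-1},\,(1+d)\xi_{j+1}-\zeta_j)$ and their primed analogues. By \eqref{eq:ids}, for $j=1,\dots,4$ these are
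\[
\begin{array}{llll}
(1+\rho\omega,-d),\quad&(1-\rho\sigma,d),\quad&(\rho\sigma-1,-d),\quad&(\rho-\sigma,d),\\
(\rho,-d),&(\rho-1,d),&(\rho-1,d),&(-1,d).
\end{array}
\]
All of them have the form \eqref{eq:pairs}, since $0\le1+\rho\omega\le d$ and $1-\rho\sigma-(\rho-\sigma)=(1-\rho)(1+\sigma)\ge0$. The operator norm is the largest norm of a row, regarded as a functional. This proves \eqref{eq:Mk}.

\smallskip
\emph{The Lipschitz condition.} We claim that $\|T_k-T_{k+l}\|\le q\|x_k-x_{k+l}\|$ for $l\ge1$. With $\lambda:=\rho^l\le1$, this says that $Z\le X$, where
\[
Z:=\max_j\max\{|\zeta_j-\lambda\zeta_{j+l}|,|\zeta'_j-\lambda\zeta'_{j+l}|\},\qquad
X:=\max_j\max\{|\xi_j-\lambda\xi_{j+l}|,|\xi'_j-\lambda\xi'_{j+l}|\}.
\]
We distinguish the residues of $l$ modulo $8$.
\begin{itemize}
\item If $l\equiv0$, then $Z=X=1-\lambda$.
\item If $l\equiv2,3,4,5,6$, consider $(\xi_1,\xi_3)$, $(\xi'_4,\xi'_7)$, $(\xi_1,\xi_5)$, $(\xi'_3,\xi'_8)$, $(\xi_3,\xi_9)$, respectively. Each equals $\pm(1,-1)$, so $X=1+\lambda\ge Z$.
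\item If $l\equiv7$, then $X\ge|\xi_3-\lambda\xi_2|=1+\lambda\sigma$. Neighboring terms of $\zeta'$ never have opposite signs, so they contribute at most $1$ to $Z$. Of two neighboring terms of $\zeta$, one has modulus at most $\sigma$. Hence $Z\le\max\{1+\lambda\sigma,\sigma+\lambda\}=1+\lambda\sigma$.
\item If $l\equiv1$, the indices $j=2,3$ give $X\ge\max\{\sigma+\lambda,1+\lambda q\}$. Again $\zeta'$ contributes at most $1$. The contributions of $\zeta$ are $|\omega-\lambda|$, $1-\lambda\sigma$, $|\sigma-\lambda|$ and $1+\lambda\omega$. By \eqref{eq:ids}, none exceeds $X$.
\end{itemize}
So the prescription $g(x_k)=-T_k$, $g(0)=0$ is $q$-Lipschitz. A real-valued Lipschitz function extends from any subset with the same constant \cite{McShane}, and we extend each coordinate of $g$ to $\R^8$ in this way. Put $[x_{k-1},x_k;g]:=-M_k$. (If $\rho=1$, the orbit consists of eight distinct points, and we choose $M_k$ periodic.) For all other pairs, use a divided difference of rank at most one and norm at most $q$. Now \eqref{eq:Mk} gives \eqref{eq:model}.

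(b) For $q_0=\sqrt2-1$, part (a) gives a cycle on the unit sphere. Given $0<\epsilon<1$, prescribe $g(0)=0$ and $g(\epsilon^mx_k)=-\epsilon^mT_k$ for all $m\ge0$. By the triangle inequality, these data are Lipschitz with constant $q_0(1+\epsilon)/(1-\epsilon)$, which is at most $q$ for small $\epsilon$. Extend $g$ as before, and use the matrices $-M_k$ on each scaled cycle.
\end{proof}

\subsection{Scalar equations}

Let $n=1$, $F\equiv\{0\}$ and $C=\R$. Then $B_k=[x_{k-1},x_k;f]$ for $k\ge1$. So, after its first step, Algorithm~\ref{alg} is the classical secant method for $\phi=f+g$.

\begin{theorem}\label{th:scalar}
Let $K>1$, and let $\phi:\R\to\R$ satisfy $\phi(0)=0$ and have all its difference quotients in $[1,K]$. If $K<3+\sqrt5$, the secant method converges to $0$, or terminates there, from any two distinct points $x_{-1},x_0$, and $|x_k|\le K^2|x_0|$ for $k\ge0$. For $K=3+\sqrt5$ there is such a $\phi$ with a cycle of period four. For $K>3+\sqrt5$ there is one with such cycles arbitrarily close to $0$.
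\end{theorem}

\begin{proof}
Let $K<3+\sqrt5$. We may assume that no $x_k$ vanishes. Put $J:=K-1$, $\mu:=1-1/K$ and $\psi(x):=|\phi(x)|-|x|$. Then $0\le\psi(x)\le J|x|$, and on each half-line $\psi$ is nondecreasing in $|x|$. Let $d_k\in[1,K]$ be the slope of the secant through $x_{k-1}$ and $x_k$. Then
\begin{equation}\label{eq:s1}
\phi(x_j)=d_k(x_j-x_{k+1}),\qquad j\in\{k-1,k\}.
\end{equation}
For these $j$, it follows that
\begin{equation}\label{eq:s2}
|x_{k+1}|\le\mu|x_j|\quad\text{if }x_jx_{k+1}>0,\qquad\qquad|x_{k+1}|\le\psi(x_j)\quad\text{if }x_jx_{k+1}<0 .
\end{equation}

We claim that there is $\lambda_0<1$, depending only on $K$, such that
\begin{equation}\label{eq:s3}
\psi(x_{k+1})\le\lambda_0\psi(x_{k-1})\qquad\text{whenever }k\ge1\text{ and }x_{k-1}x_k<0<x_kx_{k+1}.
\end{equation}
Write $P:=\psi(x_{k-1})$, $P':=\psi(x_{k+1})$ and $u:=|x_{k+1}|$. By \eqref{eq:s1},
\[
P-u=(d_k-1)(|x_{k-1}|+u),\qquad\psi(x_k)+u=(d_k-1)(|x_k|-u).
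\]
We have $P'/J\le u<|x_k|\le P$ by \eqref{eq:s2}, and also $|x_{k-1}|\ge P/J$ and $\psi(x_k)\ge P'$. Therefore
\[
\Big(P-\frac{P'}J\Big)^2\ge(P-u)(|x_k|-u)=(|x_{k-1}|+u)(\psi(x_k)+u)\ge\frac{P+P'}J\cdot\frac{(J+1)P'}J .
\]
For $\lambda:=P'/P$ this becomes $J\lambda^2+(3J+1)\lambda\le J^2$. The left side increases with $\lambda\ge0$, and at $\lambda=1$ it exceeds $J^2$ because $J<2+\sqrt5$. This proves \eqref{eq:s3}.

Call $m$ \emph{marked} if $m=0$, or if $m\ge1$ and $x_{m-1}x_m>0$. From a marked index $m$ up to the index just before the next marked one, the signs alternate. On this stretch \eqref{eq:s2} gives $|x_{k+2}|\le\mu|x_k|$ and $|x_k|\le K|x_m|$. In particular, $x_k\to0$ if there is a last marked index. Now let $m<m'$ be consecutive marked indices.
\begin{itemize}
\item If $x_mx_{m'}>0$, then $x_{m'-1}$ lies between $0$ and $x_m$. So $|x_{m'}|\le\mu|x_m|$ and $\psi(x_{m'})\le\psi(x_m)$.
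\item If $x_mx_{m'}<0$, then $m'\ge m+2$ and $x_{m'-2}$ lies between $0$ and $x_m$. By \eqref{eq:s2} and \eqref{eq:s3}, $|x_{m'}|\le\psi(x_m)$ and $\psi(x_{m'})\le\lambda_0\psi(x_m)$.
\end{itemize}
Hence $|x_m|\le\max\{|x_0|,\psi(x_0)\}\le K|x_0|$ for marked $m$, which gives the stated bound. Suppose there are infinitely many marked indices. If the second case occurs infinitely often, then $\psi(x_m)\to0$, and so $x_m\to0$, along them. Otherwise $|x_m|$ eventually contracts by $\mu$. In both cases $x_k\to0$.

For the examples, let $p:=\sqrt5-2$, so that $p^2+4p=1$. Prescribe $\phi(\pm p)=\pm(1+p)$ and $\phi(\pm1)=\pm2$. The secant through $1$ and $p$ vanishes at $-1$. The secant through $p$ and $-1$ vanishes at $p-(1+p)^2/(3+p)=-p$. By symmetry, $1,p,-1,-p$ is a cycle. The piecewise linear interpolant, continued with slope $1$, has slopes $1$ and $(1+p)/p=3+\sqrt5$. Finally, interpolate all the copies of these data scaled by $\epsilon^m$, $m\in\mathbb Z$. The slopes are then $1$ and $(1+p-2\epsilon)/(p-\epsilon)$, and the latter tends to $3+\sqrt5$ as $\epsilon\to0$.
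\end{proof}

Under {\bf(A0)}--{\bf(A2)}, and for any $\epsilon>0$, the difference quotients of $(f+g)/f'(x_*)$ lie in $[1-q-\epsilon,1+q+\epsilon]$ near $x_*$. The bound in Theorem~\ref{th:scalar} keeps the iterates in this neighborhood. So the secant method converges locally if $(1+q)/(1-q)<3+\sqrt5$ with $q<1$, that is, if $q<(3+2\sqrt5)/11$. Splitting the last example as $f(x)=(K+1)x/2$ and $g=\phi-f$ shows that local convergence can fail for every larger $q$.

\section{Conclusions}\label{sec:concl}

When $g$ is only Lipschitz, the exact threshold for local convergence of the secant-type methods considered here is $1/\sqrt5$ in Euclidean spaces of dimension at least two, $\sqrt2-1$ in Banach spaces, and $(3+2\sqrt5)/11$ for scalar equations. Zin\v{c}enko's method, which omits the divided difference, converges with factor at most $q$ for every $q<1$. So the term that accelerates the iteration for smooth $g$ more than doubles the worst-case factor for nonsmooth $g$, and can destroy convergence. By Proposition~\ref{pr:pl}, nearly this doubling already occurs for piecewise linear maps. We have not determined the thresholds under metric regularity alone, for a fixed positive projection tolerance, or for semismooth $g$ with the divided difference \eqref{eq:mean}.

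\begin{thebibliography}{99}\small

\bibitem{ABDL} F.~J. Arag\'on Artacho, A. Belyakov, A.~L. Dontchev and M. L\'opez, Local convergence of quasi-Newton methods under metric regularity, \emph{Comput. Optim. Appl.} 58 (2014), 225--247.

\bibitem{BF} E. Bedford and P. Frigge, The secant method for root finding, viewed as a dynamical system, \emph{Dolomites Res. Notes Approx.} 11 (2018), 122--129.

\bibitem{BFP} J.~Y. Bello Cruz, O.~P. Ferreira and L.~F. Prudente, On the global convergence of the inexact semi-smooth Newton method for absolute value equation, \emph{Comput. Optim. Appl.} 65 (2016), 93--108.

\bibitem{BDM} C.~G. Broyden, J.~E. Dennis and J.~J. Mor\'e, On the local and superlinear convergence of quasi-Newton methods, \emph{J. Inst. Math. Appl.} 12 (1973), 223--245.

\bibitem{Catinas} E. C\u{a}tina\c{s}, On some iterative methods for solving nonlinear equations, \emph{Rev. Anal. Num\'er. Th\'eor. Approx.} 23 (1994), 47--53.

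\bibitem{SFS} P.~C. da Silva Junior, O.~P. Ferreira and G.~N. Silva, Broyden quasi-Newton secant-type method for solving constrained mixed generalized equations, arXiv:2503.06206, 2025.

\bibitem{OFS} F.~R. de Oliveira, O.~P. Ferreira and G.~N. Silva, Newton's method with feasible inexact projections for solving constrained generalized equations, \emph{Comput. Optim. Appl.} 72 (2019), 159--177.

\bibitem{DR96} A.~L. Dontchev and R.~T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, \emph{SIAM J. Optim.} 6 (1996), 1087--1105.

\bibitem{DRbook} A.~L. Dontchev and R.~T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.

\bibitem{GJ} A. Garijo and X. Jarque, Global dynamics of the real secant method, \emph{Nonlinearity} 32 (2019), 4557--4578.

\bibitem{GP} M.~H. Geoffroy and A. Pi\'etrus, Local convergence of some iterative methods for generalized equations, \emph{J. Math. Anal. Appl.} 290 (2004), 497--505.

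\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.

\bibitem{GBRS} A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, Solving piecewise linear equations in abs-normal form, arXiv:1701.00753.

\bibitem{GSLRH} A. Griewank, T. Streubel, L. Lehmann, M. Radons and R. Hasenfelder, Piecewise linear secant approximation via algorithmic piecewise differentiation, arXiv:1701.04368.

\bibitem{HR02} M.~A. Hern\'andez and M.~J. Rubio, The secant method for nondifferentiable operators, \emph{Appl. Math. Lett.} 15 (2002), 395--399.

\bibitem{HR04} M.~A. Hern\'andez and M.~J. Rubio, A modification of Newton's method for nondifferentiable equations, \emph{J. Comput. Appl. Math.} 164--165 (2004), 409--417.

\bibitem{LRP} L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016), 57--95.

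\bibitem{McShane} E.~J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{PQS} F.~A. Potra, L. Qi and D. Sun, Secant methods for semismooth equations, \emph{Numer. Math.} 80 (1998), 305--324.

\bibitem{Robinson} S.~M. Robinson, Strongly regular generalized equations, \emph{Math. Oper. Res.} 5 (1980), 43--62.

\bibitem{ZN} P.~P. Zabrejko and D.~F. Nguen, The majorant method in the theory of Newton--Kantorovich approximations and the Pt\'ak error estimates, \emph{Numer. Funct. Anal. Optim.} 9 (1987), 671--684.

\bibitem{Zincenko} A.~I. Zin\v{c}enko, Some approximate methods of solving equations with non-differentiable operators (in Ukrainian), \emph{Dopovidi Akad. Nauk Ukra\"in. RSR} (1963), 156--161.

\end{thebibliography}
\end{document}
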